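# EF21 with Time Stamps: Near-Optimal Communication and Computation in a Single Run

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fatkhullin et al. (2021) analyzed six extensions of the error feedback method EF21. For each they bounded two costs: communication rounds and gradient evaluations per node. Later work improved both, but under strong compression the known guarantees reach the two optimal orders together only when the local data sets are large. We propose EF21-TS, which handles variance reduction, partial participation, bidirectional contractive compression and a regularizer at once. Nodes compute gradient differences rarely and keep retransmitting them, and the master reweights the messages by their age. Consider $n$ nodes with $m$ samples each, participating independently with probability $p$, and compression parameters $\alpha_w,\alpha_M$. A single run finds an $\varepsilon$-stationary point using
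$$O\Big(\Big(\frac1{\alpha_M}+\frac1{p\alpha_w\sqrt n}\Big)\frac1{\varepsilon^2}\Big)\ \text{rounds}\qquad\text{and}\qquad O\Big(m+\frac{\sqrt m+\log n}{\sqrt n\,\varepsilon^2}\Big)\ \text{gradients per node}.$$
The second bound is free of $p$, $\alpha_w$ and $\alpha_M$. Lower bounds for zero-respecting methods match both expressions, except for the term $\log n$, which is dominated once $m\ge\log^2 n$.

**Keywords:** error feedback, variance reduction, compressed communication, lower bounds.

## 1 Introduction

We study the composite nonconvex problem
$$\min_{x\in\mathbb R^d}\ \Phi(x):=f(x)+r(x),\qquad f(x):=\frac1n\sum_{i=1}^n f_i(x).\tag{1}$$
Node $i$ holds $f_i$ and talks only to a master, which knows $r$. The local functions are finite sums or expectations:
$$f_i(x)=\frac1m\sum_{j=1}^m f_{ij}(x)\qquad\text{or}\qquad f_i(x)=\mathbb E_{\zeta\sim\mathcal D_i}[f_\zeta(x)].$$
The case $m=1$ is the full-gradient setting. Messages pass through a *contractive* compressor, that is, a possibly random map with
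$$\mathbb E\|\mathcal C(u)-u\|^2\le(1-\alpha)\|u\|^2\qquad\text{for all }u,\tag{2}$$
where $\alpha\in(0,1]$. Top-$k$ is the standard example. An *unbiased* compressor with relative variance $\omega$ satisfies (2) with $\alpha=1/(1+\omega)$ after rescaling.

EF21 (Richtárik et al., 2021) needs $O(1/(\alpha\varepsilon^2))$ rounds under (2). The main result of Fatkhullin et al. (2021) gives round and gradient complexities for six extensions of it. None of these bounds improves with $n$, and every gradient count grows with $1/\alpha$. Later work sharpened the smoothness constants (Richtárik et al., 2024), the stochastic terms (Huang et al., 2022; Fatkhullin et al., 2023) and the downlink (Gruntkowska et al., 2023).

Stronger guarantees are known for unbiased compressors. MARINA (Gorbunov et al., 2021) needs $O((1+\omega/\sqrt n)/\varepsilon^2)$ rounds. The closest works to ours are DASHA and DASHA-PP (Tyurin and Richtárik, 2023a,b). The variant DASHA-PAGE combines this round complexity with the optimal $O(m+\sqrt{m/n}/\varepsilon^2)$ gradients per node, provided $m\gtrsim\max\{n,\omega^2\}$. This excludes the typical cross-device regime of many nodes, small data sets and strong compression.

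The difficulty in that regime is latency. The optimal gradient budget allows only a small fraction of the nodes to compute at a given iterate. Each of them needs about $1/\alpha$ rounds to deliver its result, and the optimal round budget does not allow the master to wait that long.

## 2 Contributions

We show that the master does not have to wait. Table 1 summarizes the results.

**Table 1.** Costs of finding an $\varepsilon$-stationary point. Smoothness constants, the initial gap, the factor $\varepsilon^{-2}$ and the initial $m$ gradients are omitted. Participation is independent, $B\ge1$ is a batch size, and $1+\omega=1/\alpha_w$ for unbiased compressors. The first four rows are from Fatkhullin et al. (2021).

| Method | Rounds | Gradients per node | Comment |
|---|---|---|---|
| EF21-PP | $\frac1{p\alpha_w}$ | $\frac1{\alpha_w}$ | $m=1$ |
| EF21-BC | $\frac1{\alpha_w\alpha_M}$ | $\frac1{\alpha_w\alpha_M}$ | $m=1$ |
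| EF21-Prox, EF21-HB | $\frac1{\alpha_w}$ | $\frac1{\alpha_w}$ | $m=1$, fixed momentum |
| EF21-PAGE | $\sqrt m+\frac1{\alpha_w}$ | $\sqrt m+\frac1{\alpha_w}$ | |
| DASHA-PP | $1+\frac1{p\alpha_w\sqrt n}$ | $p+\frac1{\alpha_w\sqrt n}$ | unbiased, $m=1$ |
| DASHA-PAGE | $1+\frac1{\alpha_w\sqrt n}+\frac{\sqrt m}{B\sqrt n}$ | $B+\frac B{\alpha_w\sqrt n}+\frac{\sqrt m}{\sqrt n}$ | unbiased |
| **EF21-TS** | $\frac1{\alpha_M}+\frac1{p\alpha_w\sqrt n}$ | $\frac{\sqrt m+\log n}{\sqrt n}$ | Corollary 1 |
| **Lower bound** | $\frac1{\alpha_M}+\frac1{p\alpha_w\sqrt n}$ | $\frac{\sqrt m}{\sqrt n}$ | Theorem 2 |

⋄ **A time-stamped estimator.** Our main contribution is a gradient estimator that uses each gradient difference immediately and keeps correcting it as further messages arrive. Latency then costs only a harmonic sum. At the optimal number of rounds, this improves the best gradient bounds we know of by a factor of up to $\sqrt n/\log n$, even for unbiased compressors.

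⋄ **One method for several settings.** The analysis covers finite sums and average-smooth expectations, arbitrary sampling with marginals $p$, contractive compression in both directions, and nonconvex regularizers.

⋄ **Lower bounds.** One family of hard functions gives the lower bounds on both costs. Its components are individually smooth, and its compressors are deterministic and greedy.

## 3 Notations

The norm is Euclidean, and $[n]=\{1,\dots,n\}$. Dropping the node index from a vector means averaging, as in $h^k=\frac1n\sum_i h_i^k$. We write $\partial$ for the Fréchet subdifferential, and
$$\operatorname{prox}_{\gamma r}(y)=\arg\min_x\Big\{r(x)+\frac1{2\gamma}\|x-y\|^2\Big\}.$$

A random point $\hat x$ is *$\varepsilon$-stationary* if $\mathbb E\operatorname{dist}^2(0,\partial\Phi(\hat x))\le\varepsilon^2$. For $r=0$ this reads $\mathbb E\|\nabla f(\hat x)\|^2\le\varepsilon^2$. For convex $r$ it implies the gradient-mapping criterion used for EF21-Prox, because $x=\operatorname{prox}_{\gamma r}(x+\gamma s)$ for every $s\in\partial r(x)$ and the prox is nonexpansive.

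In a *round*, each sampled node may send one compressed vector, and the master may broadcast one. A message may also carry a scaling factor and an integer stamp. We denote the number of rounds by $T$ and the expected number of sample gradients per node by $\#\mathrm{grad}$. As in the complexity bounds for EF21 and DASHA, the initial gradient estimate is given to the master.

## 4 Method: EF21 with Time Stamps

Let $\Delta_i(x,y;b)$ be the estimate of $\nabla f_i(x)-\nabla f_i(y)$ from a fresh minibatch of size $b$. It costs $2b$ gradients. Let $\hat\nabla f_i(x)$ be the full local gradient in the finite-sum case, and an average of $m$ fresh samples in the expectation case. It costs $m$ gradients.

⋄ **Transmitting a vector.** Given $u$, put $e_0=u$ and $e_{j+1}=e_j-c_j$. Here $c_j$ is the orthogonal projection of $e_j$ onto the span of $\mathcal C_w(e_j)$. Draw $J$ independently with
$$\mathbb P(J=j)=\mu_j:=\tfrac{\alpha_w}2\big(1-\tfrac{\alpha_w}2\big)^j,\quad j\ge0,\qquad\text{and set}\quad \mathcal U(u):=c_J/\mu_J .$$
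This is a scalar multiple of one output of $\mathcal C_w$. Forming it takes $2/\alpha_w$ local compressor calls on average and no gradients. The construction is the multilevel Monte Carlo debiasing of Zukerman et al. (2025), applied to the repeated compression of Huang et al. (2022). An unbiased compressor can be used directly in place of $\mathcal U$.

We say that the nodes *transmit* $u_1,\dots,u_n$ when, in each of $R$ rounds, every sampled node sends a fresh copy of $\mathcal U(u_i)$. If $S_1,\dots,S_R$ are the sampled sets, node $i$ and the master then both know
$$\mathcal Q_i(u_i):=\frac1{pR}\sum_{l=1}^R\mathbf 1\{i\in S_l\}\,\mathcal U_{i,l}(u_i).$$

⋄ **Slow stream.** Iterations are grouped into epochs of length $W$. Over each epoch, the nodes carry out one update of EF21-PAGE type, based on the PAGE estimator of Li et al. (2021). This gives the master an estimate of a gradient that is at most $2W$ iterations old.

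⋄ **Fast stream.** The gradient differences since that time are estimated separately. At each iteration, a node replaces its buffer by a new difference with a small probability $q$. Otherwise it transmits the old buffer again. The master adds every message with stamp $s$ to a bucket $B^s$. After $a$ iterations, the bucket holds in expectation the fraction
$$\pi_a:=1-(1-q)^a$$
of the true difference, so the master divides by $\pi_a$. This factor has the form of the bias correction in Adam (Kingma and Ba, 2015). Here it is applied to each bucket separately, so the weight of a message decreases after its arrival.

⋄ **Downlink.** The nodes keep a common approximation $w^t$ of $x^t$, updated as in EF21-P (Gruntkowska et al., 2023).

Write $y^k:=w^{kW}$ and $k(t):=\max\{\lfloor t/W\rfloor-1,0\}$.

---

**Algorithm 1: EF21-TS**

**Input:** $x^0=w^0$; $v_i^0=h_i^0=\hat\nabla f_i(x^0)$; $h^0$ (known by the master); buffers $z_i=0$; stamps $s_i=0$; buckets $B^s=0$.

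**For** $t=0,\dots,K-1$, with $k=\lfloor t/W\rfloor$:

1. If $t\ge1$, draw independent coins $\xi_i^t\sim\mathrm{Be}(q)$. If $\xi_i^t=1$, set $z_i\leftarrow\Delta_i(w^t,w^{t-1};b)$ and $s_i\leftarrow t$.
2. The nodes transmit $z_i$. For each $i$, the master adds $\frac1n\mathcal Q_i(z_i)$ to $B^{s_i}$.
3. If $k\ge1$ and $t=kW$, each node sets $h_i^k\leftarrow h_i^{k-1}$ and, independently of the others,
$$v_i^k=\begin{cases}\hat\nabla f_i(y^k)&\text{with probability }\rho,\\ v_i^{k-1}+\Delta_i(y^k,y^{k-1};\tau)&\text{otherwise.}\end{cases}$$
4. If $k\ge1$, the nodes transmit $v_i^k-h_i^{k-1}$ and set $h_i^k\leftarrow h_i^k+\frac1W\mathcal Q_i(v_i^k-h_i^{k-1})$. The master updates the average $h^k$.
5. The master computes
$$g^t=h^{k(t)}+\sum_{s=k(t)W+1}^{t}\frac{B^s}{\pi_{t-s+1}},\qquad x^{t+1}\in\operatorname{prox}_{\gamma r}(x^t-\gamma g^t).$$
6. Starting from $w=w^t$, repeat $R_M$ times: broadcast $c=\mathcal C_M(x^{t+1}-w)$ and set $w\leftarrow w+c$. Call the result $w^{t+1}$.

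**Output:** $\hat x$ drawn uniformly from $x^1,\dots,x^K$.

---

An iteration takes at most $2R+R_M$ rounds. The master needs only the last $2W$ buckets.

A node may postpone its work until it is next sampled, and it skips differences that were overwritten in the meantime. If the downlink is uncompressed, as in EF21-PP, the master then supplies the two points of the node's current stamp and any missed $y^k$. If both $p<1$ and $\alpha_M<1$, a combination not treated by Fatkhullin et al. (2021), we assume that broadcasts reach all nodes.

## 5 Theoretical Convergence Results

### 5.1 Assumptions

**Assumption 1 (Smoothness and lower boundedness).** Each $f_i$ is $L_i$-smooth, and $f$ is $L$-smooth with $0<L\le\tilde L:=(\frac1n\sum_iL_i^2)^{1/2}$. The function $r$ is proper and lower semicontinuous, and $\Phi(x^0)-\inf\Phi\le\delta^0<\infty$.

**Assumption 2 (Communication).** The compressors $\mathcal C_w,\mathcal C_M$ satisfy (2) with parameters $\alpha_w,\alpha_M$. All calls, including those at different nodes, use independent randomness. The sampled sets are independent copies of a set $S$ with $\mathbb P(i\in S)=p>0$, and $p$ is known.

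No restriction is placed on the joint law of $S$. We measure its correlation by any $\theta\in[0,n]$ with
$$\operatorname{Var}\Big(\sum_{i\in S}a_i\Big)\le\theta p\sum_{i=1}^na_i^2\quad\text{for all }a\in\mathbb R^n,\qquad\text{and put}\quad n_\theta:=\frac n{1+\alpha_w\theta}.\tag{3}$$
Full participation has $\theta=0$. Independent sampling and uniform sampling of a fixed number of nodes allow $\theta=1$, and so $n_\theta\ge n/2$. By Cauchy–Schwarz, $\theta=n$ is always valid. Hence $n_\theta\ge\frac12\min\{n,1/\alpha_w\}$ in all cases.

**Assumption 3 (Average smoothness).** The estimates $\Delta_i(x,y;b)$ and $\hat\nabla f_i(x)$ are unbiased, with variances at most $\mathcal L_i^2\|x-y\|^2/b$ and $\sigma_i^2/m$, respectively. We put $\mathcal L^2=\frac1n\sum_i\mathcal L_i^2$ and $\sigma^2=\frac1n\sum_i\sigma_i^2$.

For finite sums $\sigma=0$, and this is the assumption used for EF21-PAGE. With full gradients it holds with $\mathcal L=0$.

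### 5.2 Main results

Define
$$W:=\big\lceil L\sqrt{n_\theta}/\tilde L\big\rceil,\qquad \Lambda:=1+\ln(2W)=O(\log(2+n_\theta)).$$

**Corollary 1.** *Let Assumptions 1–3 hold, let $\varepsilon^2\le L\delta^0$, and fix $\lambda\in[1,\Lambda]$.*

- *In the finite-sum case, put $\kappa=\min\{\mathcal L/\tilde L,\sqrt m\}$.*
- *In the expectation case, put $\kappa=\mathcal L/\tilde L$ and $m=\max\{1,\lceil2200\sigma^2/(n_\theta\varepsilon^2)\rceil\}$.*

*With the parameters given in the appendix, EF21-TS returns an $\varepsilon$-stationary point, and the same run satisfies*
$$T=O\left(\left(\frac{L+\tilde L/\sqrt{n_\theta}}{\alpha_M}+\frac{\lambda\tilde L}{p\alpha_w\sqrt{n_\theta}}\right)\frac{\delta^0}{\varepsilon^2}\right),$$
$$\#\mathrm{grad}=O\left(m+\left(\kappa\sqrt m+\frac{(1+\kappa^2)\Lambda}{\lambda}\right)\frac{\tilde L\delta^0}{\sqrt{n_\theta}\,\varepsilon^2}\right).$$

The lower bounds concern *zero-respecting* methods (Carmon et al., 2020; Huang et al., 2022), with $r=0$ and $x^0=0$. Each party has a set of *known* coordinates, governed by the following rules.

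- Initially, the supports of all gradients at $x^0$ are known.
- A node may evaluate its component gradients, as often as it likes, at points supported on its known set. It learns the supports of the results.
- A message is a scalar multiple of the compression of a vector supported on the sender's known set. The receiver learns its support.
- The output is supported on coordinates known to some party.

EF21-TS is zero-respecting whenever its compressors do not enlarge supports.

**Theorem 2.** *Fix $n\ge8$, $m\ge1$, $0<\tilde L/\sqrt n\le L\le\tilde L$, $\mathcal L\ge0$, $\delta^0>0$, $\alpha_w,\alpha_M\in(0,1]$, and any sampling with marginals $p$. Put $\kappa=\min\{\mathcal L/\tilde L,\sqrt m\}$, and let $\varepsilon$ be sufficiently small. Suppose a zero-respecting method finds an $\varepsilon$-stationary point within $T$ rounds for all finite-sum problems and all deterministic compressors with these parameters, in every dimension. Then, in the worst case,*
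$$T=\Omega\left(\left(\frac L{\alpha_M}+\frac{\tilde L}{p\alpha_w\sqrt n}\right)\frac{\delta^0}{\varepsilon^2}\right),\qquad \#\mathrm{grad}=\Omega\left(\frac{(1+\kappa\sqrt m)\,\tilde L\delta^0}{\sqrt n\,\varepsilon^2}\right).$$

**Discussion and comparison with earlier work**

• **Optimality.** Take $\theta\le1$ in the setting of Theorem 2. The choice $\lambda=1$ makes $T$ optimal and $\#\mathrm{grad}$ optimal within a factor $\Lambda$. The choice $\lambda=\Lambda$ does the reverse. With $\lambda=1$, both are optimal up to constants whenever $\Lambda/\sqrt m\lesssim\kappa\lesssim\sqrt m/\Lambda$. For $\mathcal L\asymp\tilde L$ it suffices that $m\gtrsim\log^2n$.

• **The EF21 extensions.** With $\lambda=1$, both bounds are at least as good as those for EF21-PP, -BC, -HB, -Prox and -PAGE, for every sampling. This follows from $\Lambda=O(\sqrt{n_\theta})$ and $\kappa^2\tilde L\le\kappa\sqrt m\tilde L\le\sqrt m\mathcal L$. Since $\tilde L/\sqrt n\le\frac1n\sum_iL_i$, the round bound for $p=\alpha_M=1$ also implies the arithmetic-mean rate of Richtárik et al. (2024).

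• **DASHA.** For unbiased compressors, the uplink term $1/(p\alpha_w\sqrt n)$ is due to MARINA and DASHA-PP. The new point is that it is compatible with a nearly minimal gradient count.

Tuning the DASHA-PP bound does not give this. Work in the units of Table 1 with $m=1$. Activate a fraction $q$ of the nodes and average $R$ messages per iteration. The bound gives
$$I=1+\frac{1+\omega/R}{q\sqrt n}$$
iterations, hence $RI$ rounds and $qI$ gradients. The product of these two counts is at least $\omega/\sqrt n$. For $\omega\ge\sqrt n$, optimal rounds therefore come with a gradient bound of order at least $1$. Ours is $\log n/\sqrt n$.

• **Earlier lower bounds.** The $\Omega(1/(\alpha\varepsilon^2))$ bound of Huang et al. (2022) uses compressors that share randomness across nodes, which Assumption 2 excludes. The order $\sqrt{nm}/\varepsilon^2$ for the total gradient count is known under average smoothness (Fang et al., 2018; Li et al., 2021) and under individual smoothness (Peng et al., 2026). We rederive it to keep $L$, $\tilde L$ and $\mathcal L$ separate.

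• **Stochastic gradients.** In the expectation case, the leading term of $\#\mathrm{grad}$ as $\varepsilon\to0$ is $\mathcal L\sigma\delta^0/(n_\theta\varepsilon^3)$, and $T$ does not depend on $\sigma$. This requires Assumption 3. We claim no improvement on EF21-SGD without average smoothness.

### 5.3 Proof sketches

**Upper bound.** Let $\nu\asymp1/(p\alpha_wR)$ bound the relative variance of a transmission. A bucket of age $a$ has relative transmission variance at most
$$\frac{\nu}{n_\theta\pi_a}\le\frac{\nu}{n_\theta}\Big(1+\frac1{qa}\Big).$$
Summing over ages gives $O(\nu(W+\Lambda/q)/n_\theta)$. For $\nu\lesssim W$ and $q\approx\Lambda/W$ this is $O(W^2/n_\theta)$, which is also the order of the slow stream's error. So each node needs only about $\Lambda$ differences per epoch. Some care is needed because the iterates depend on earlier coins and because buffers overwrite one another.

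**Lower bound.** We use a chain of blocks in the style of Carmon et al. (2020). Following an idea of Peng et al. (2026), each link is spread over all components. A block must be a quarter known before the next becomes visible, and each gradient or message reveals only a small part of it.

## Conclusion

Compression and partial participation need not raise the computational cost of distributed variance reduction by more than a logarithm, even at the optimal number of rounds. We do not know whether this logarithm can be removed in all regimes, in particular for $m=1$. The results are theoretical, and the constants have not been optimized.

---

## Appendix A. Parameters and Notations

Throughout Appendices B–F we use
$$\hat L=\frac{W\tilde L}{\sqrt{n_\theta}},\quad \gamma=\frac1{128\hat L},\quad R=\Big\lceil\frac{16\lambda}{p\alpha_wW}\Big\rceil,\quad R_M=\Big\lceil\frac3{\alpha_M}\Big\rceil,\quad q=\min\Big\{1,\frac\Lambda{\lambda W}\Big\}.\tag{4}$$
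The parameters $b,\tau,\rho$ are required to satisfy
$$\frac{\mathcal L^2}b\le\tilde L^2,\qquad \frac{(1-\rho)\mathcal L^2}{\rho\tau}\le\tilde L^2.\tag{5}$$
Put $\nu=4/(p\alpha_wR)$. From $1\le\lambda\le\Lambda\le2W$ we get
$$L\le\hat L\le L+\frac{\tilde L}{\sqrt{n_\theta}},\qquad \nu\le\frac W{4\lambda},\qquad \frac1q\le W,\qquad \frac\Lambda q=\max\{\Lambda,\lambda W\}\le2\lambda W.\tag{6}$$

Let $\mathcal F_t$ be generated by all randomness before iteration $t$, so that $x^t$ and $w^t$ are $\mathcal F_t$-measurable. For a random sequence, write
$$[\![a^t]\!]=\Big(\sum_{t=0}^{K-1}\mathbb E\|a^t\|^2\Big)^{1/2}.$$
This is a norm. Set
$$X=[\![x^{t+1}-x^t]\!],\qquad Y=[\![w^{t+1}-w^t]\!],\qquad \varsigma^2=\frac{18K\sigma^2}{m\,n_\theta}.$$
All second moments below are finite; see the proof of Theorem 8. The symbol $h_i^k$ always denotes the value at the end of epoch $k$.

## Appendix B. Compression and Partial Participation

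**Lemma 3.** *For every $u$, $\mathbb E\,\mathcal U(u)=u$ and $\mathbb E\|\mathcal U(u)\|^2\le4\|u\|^2/\alpha_w$.*

**Proof.** Write $\alpha=\alpha_w$ and $a_j=\mathbb E\|e_j\|^2$. Since $c_j$ is a projection,
$$\|e_{j+1}\|\le\|e_j-\mathcal C_w(e_j)\|,\qquad \|c_j\|^2=\|e_j\|^2-\|e_{j+1}\|^2.$$
In particular $a_j\le(1-\alpha)^j\|u\|^2$. We have $\mu_j^{-1}-\mu_{j-1}^{-1}=(1-\alpha/2)^{-j}$, so summation by parts gives
$$\mathbb E\|\mathcal U(u)\|^2=\sum_{j\ge0}\frac{a_j-a_{j+1}}{\mu_j}\le\Big(\frac2\alpha+\sum_{j\ge1}\Big(\frac{1-\alpha}{1-\alpha/2}\Big)^j\Big)\|u\|^2\le\frac4\alpha\|u\|^2.$$
Thus $\mathcal U(u)$ is integrable, and $\mathbb E\,\mathcal U(u)=\sum_j\mathbb Ec_j=u-\lim_j\mathbb Ee_j=u$. ∎

**Lemma 4.** *For fixed vectors $u_i$ and scalars $\beta_i$, we have $\mathbb E\mathcal Q_i(u_i)=u_i$ and*
$$\mathbb E\|\mathcal Q_i(u_i)-u_i\|^2\le\nu\|u_i\|^2,\qquad \mathbb E\Big\|\frac1n\sum_i\beta_i(\mathcal Q_i(u_i)-u_i)\Big\|^2\le\frac\nu{n_\theta}\cdot\frac1n\sum_i\beta_i^2\|u_i\|^2.$$

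**Proof.** The $R$ rounds are independent, so it suffices to treat $R=1$. The first two claims follow from Lemma 3. For the third, write
$$\sum_i\beta_i(\mathcal Q_i(u_i)-u_i)=\frac1p\sum_{i\in S}\beta_i(\mathcal U_i(u_i)-u_i)+\sum_i\Big(\frac{\mathbf 1\{i\in S\}}p-1\Big)\beta_iu_i .$$
Given $S$, the first sum has independent centered terms. By Lemma 3, and by (3) applied to each coordinate, the second moment is at most $\frac1p(\frac4{\alpha_w}+\theta)\sum_i\beta_i^2\|u_i\|^2$. Divide by $n^2$. ∎

## Appendix C. Time-Stamped Differences

Let $F^t$ be the error of the fast stream in line 5:
$$F^t:=g^t-h^{k(t)}-\big(\nabla f(w^t)-\nabla f(y^{k(t)})\big).$$

**Lemma 5.** $[\![F^t]\!]\le9\sqrt2\,\hat LY$.

**Proof.** For the analysis, draw $\Delta_i^s=\Delta_i(w^s,w^{s-1};b)$ for all $i$ and $s$, independently of the coin $\xi_i^s$. Let $\bar\Delta_i^s=\nabla f_i(w^s)-\nabla f_i(w^{s-1})$. By Assumptions 1 and 3 and by (5),
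$$\frac1n\sum_i\mathbb E\|\Delta_i^s\|^2\le2\tilde L^2\,\mathbb E\|w^s-w^{s-1}\|^2.\tag{7}$$

*Step 1: decomposition.* Fix $t$. Sums over $s$ and $l$ range over $\{k(t)W+1,\dots,t\}$, a set of at most $2W$ integers. Write $a(s)=t-s+1$.

Let $N_i^s$ count the iterations up to $t$ in which node $i$ transmits with stamp $s$:
$$N_i^s=\xi_i^s\sum_{j=0}^{a(s)-1}\ \prod_{j'=1}^{j}\big(1-\xi_i^{s+j'}\big).$$
This variable depends only on $\xi_i^s,\dots,\xi_i^t$. It is therefore independent of $(\mathcal F_s,\Delta_i^s)$. Moreover,
$$\mathbb EN_i^s=\pi_{a(s)},\qquad N_i^s\le a(s)\,\xi_i^s,\qquad \sum_sN_i^s\le2W.\tag{8}$$
The inequality $(1-q)^a\le1/(1+qa)$ gives
$$\frac1{\pi_a}\le1+\frac1{qa},\qquad\text{and hence}\qquad \frac{N_i^s}{\pi_{a(s)}}\le N_i^s+\frac{\xi_i^s}q.\tag{9}$$

Let $z_i^l$ and $s_i^l$ be the buffer and the stamp in line 2 of iteration $l$. Put $\beta_i^l=1/\pi_{a(s_i^l)}$ if $s_i^l>k(t)W$, and $\beta_i^l=0$ otherwise. The exact differences telescope, so $F^t=Z^t+A^t$, where
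$$Z^t=\sum_l\frac1n\sum_i\beta_i^l\big(\mathcal Q_i(z_i^l)-z_i^l\big),\qquad A^t=\frac1n\sum_i\sum_sE_i^s,\qquad E_i^s=\frac{N_i^s\Delta_i^s}{\pi_{a(s)}}-\bar\Delta_i^s .$$

*Step 2: transmission noise.* The quantities $\beta_i^l$ and $z_i^l$ are determined before the transmission in iteration $l$. So the terms of $Z^t$ are martingale differences in $l$. Lemma 4 and (8) give
$$\mathbb E\|Z^t\|^2\le\frac\nu{n_\theta n}\sum_{i,s}\frac{\mathbb E[N_i^s\|\Delta_i^s\|^2]}{\pi_{a(s)}^2}=\frac\nu{n_\theta n}\sum_{i,s}\frac{\mathbb E\|\Delta_i^s\|^2}{\pi_{a(s)}} .$$
As $t$ varies, a given $s$ occurs at most once with each age $a\le2W$. By (9), $\sum_{a\le2W}1/\pi_a\le2W+\Lambda/q$. Using (7) and then (6),
$$[\![Z^t]\!]^2\le\frac\nu{n_\theta}\Big(2W+\frac\Lambda q\Big)\,2\tilde L^2Y^2\le2\hat L^2Y^2.\tag{10}$$

*Step 3: different nodes are uncorrelated.* Take $i\ne j$ and $s\le s'$, and condition on $\mathcal F_{s'}$. Then $E_i^s$ depends only on the coins of node $i$ from time $s'$ on and, if $s=s'$, on its minibatch at that time. Likewise, $E_j^{s'}$ depends only on fresh draws of node $j$. The two vectors are conditionally independent, and $\mathbb E[E_j^{s'}\mid\mathcal F_{s'}]=0$ by (8). Hence $\mathbb E\langle E_i^s,E_j^{s'}\rangle=0$, and
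$$\mathbb E\|A^t\|^2=\frac1{n^2}\sum_i\mathbb E\Big\|\sum_sE_i^s\Big\|^2.$$

*Step 4: a single node.* Put $V_i=\sum_s\mathbb E\|\Delta_i^s\|^2$. By (9),
$$\Big\|\sum_sE_i^s\Big\|\le\sum_sN_i^s\|\Delta_i^s\|+\sum_s\frac{\xi_i^s-q}q\|\Delta_i^s\|+\sum_s\|\Delta_i^s\|+\sum_s\|\bar\Delta_i^s\|.$$
Each of the four sums has second moment at most $2WV_i$:

- By Cauchy–Schwarz and (8), the square of the first is at most $2W\sum_sN_i^s\|\Delta_i^s\|^2$. Now use independence and $\mathbb EN_i^s\le1$.
- The second is a sum of martingale differences. Its second moment is at most $V_i/q\le WV_i$.
- For the last two, use Cauchy–Schwarz and $\mathbb E\|\bar\Delta_i^s\|^2\le\mathbb E\|\Delta_i^s\|^2$.

Therefore $\mathbb E\|\sum_sE_i^s\|^2\le32WV_i$. Each $s$ occurs for at most $2W$ values of $t$. By (7) and $n_\theta\le n$,
$$[\![A^t]\!]^2\le\frac{32W}n\cdot2W\cdot2\tilde L^2Y^2\le128\hat L^2Y^2.$$
Together with (10), this proves the lemma. ∎

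## Appendix D. Variance Reduction

**Lemma 6.** $[\![h^{k(t)}-\nabla f(y^{k(t)})]\!]\le4\sqrt2\,\hat LY+\varsigma$.

**Proof.** Let $\bar k=k(K-1)$. By Cauchy–Schwarz,
$$\sum_{k=1}^{\bar k}\mathbb E\|y^k-y^{k-1}\|^2\le WY^2.\tag{11}$$

*Sampling error.* Put $\eta_i^k=v_i^k-\nabla f_i(y^k)$ and $P_k=\frac1n\sum_i\mathbb E\|\eta_i^k\|^2$. The vectors $\eta_i^0$ are independent and centered. For $k\ge1$, the vectors $\eta_i^k$ are independent given $\mathcal F_{kW}$, with conditional means $(1-\rho)\eta_i^{k-1}$. By induction, $\mathbb E\langle\eta_i^k,\eta_j^k\rangle=0$ for $i\ne j$. Thus $\mathbb E\|\eta^k\|^2=P_k/n$.

Assumption 3 gives $P_0\le\sigma^2/m$ and
$$P_k\le\rho\frac{\sigma^2}m+(1-\rho)\Big(P_{k-1}+\frac{\mathcal L^2}\tau\mathbb E\|y^k-y^{k-1}\|^2\Big).$$
Unrolling this recursion and using (5) and (11), we obtain
$$P^2:=\sum_{k=0}^{\bar k}P_k\le(\bar k+1)\frac{\sigma^2}m+\tilde L^2WY^2.\tag{12}$$

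*Compression error.* For $k\ge1$, put $u_i^k=v_i^k-h_i^{k-1}$ and $U_k=\frac1n\sum_i\mathbb E\|u_i^k\|^2$. Let $U^2=\sum_{k=1}^{\bar k}U_k$. The vector $h_i^k-v_i^k$ is the average of the errors of $W$ conditionally independent transmissions of $u_i^k$. Since $\nu\le W/4$, Lemma 4 gives
$$\frac1n\sum_i\mathbb E\|h_i^k-v_i^k\|^2\le\frac{U_k}4,\qquad \mathbb E\|h^k-v^k\|^2\le\frac{U_k}{4n_\theta}.$$
Both errors vanish for $k=0$. Next,
$$u_i^k=(v_i^{k-1}-h_i^{k-1})+\eta_i^k-\eta_i^{k-1}+\big(\nabla f_i(y^k)-\nabla f_i(y^{k-1})\big).$$
Minkowski's inequality yields $U\le U/2+2P+\tilde L\sqrt W\,Y$. With (12),
$$\Big(\sum_{k=0}^{\bar k}\mathbb E\|h^k-\nabla f(y^k)\|^2\Big)^{1/2}\le\frac{U/2+P}{\sqrt{n_\theta}}\le\frac{4\tilde L\sqrt W\,Y+3\sigma\sqrt{(\bar k+1)/m}}{\sqrt{n_\theta}}.$$

Each $k$ equals $k(t)$ for at most $\min\{K,2W\}$ values of $t$. Also $(\bar k+1)\min\{K,2W\}\le2K$, because either $\bar k=0$ or $(\bar k+1)W\le K$. Multiplying the last display by $\sqrt{\min\{K,2W\}}$ gives the claim. ∎

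## Appendix E. Bidirectional Compression

**Lemma 7.** $[\![g^t-\nabla f(x^t)]\!]\le32\hat LX+\varsigma$.

**Proof.** Since $(1-\alpha_M)^{R_M}\le e^{-3}<1/16$, line 6 gives
$$\mathbb E\|w^{t+1}-x^{t+1}\|^2\le\tfrac1{16}\mathbb E\|x^{t+1}-w^t\|^2.$$
Let $E=[\![w^{t+1}-x^{t+1}]\!]$. As $w^0=x^0$, we have $[\![w^t-x^t]\!]\le E$, and so $E\le(X+E)/4$. Hence $E\le X/3$ and $Y\le X+2E\le5X/3$. By Lemmas 5 and 6,
$$[\![g^t-\nabla f(x^t)]\!]\le13\sqrt2\,\hat LY+\varsigma+LE\le32\hat LX+\varsigma.\qquad∎$$

## Appendix F. Composite Setting

**Theorem 8.** *Let Assumptions 1–3 hold, and choose the parameters according to (4) and (5). Then for every $K\ge1$,*
$$\mathbb E\operatorname{dist}^2(0,\partial\Phi(\hat x))\le\frac{3500\,\hat L\delta^0}K+\frac{1100\,\sigma^2}{m\,n_\theta}.$$

**Proof.** We have $r\ge\inf\Phi-f$ and $\gamma<1/L$. So the prox objective is coercive and has a minimizer, which we select measurably.

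Put $e^t=g^t-\nabla f(x^t)$. Comparing $x^{t+1}$ with $x^t$ in the prox problem gives
$$r(x^{t+1})+\langle g^t,x^{t+1}-x^t\rangle+\tfrac1{2\gamma}\|x^{t+1}-x^t\|^2\le r(x^t).$$
Adding the smoothness inequality for $f$ and applying Young's inequality, we get
$$\Phi(x^{t+1})+\Big(\frac1{4\gamma}-\frac L2\Big)\|x^{t+1}-x^t\|^2\le\Phi(x^t)+\gamma\|e^t\|^2.\tag{13}$$
If all vectors up to $x^t,w^t$ are square integrable, so is $g^t$. Since $\Phi$ is bounded below, (13) then shows by induction that $\mathbb E\Phi(x^t)$ and all second moments are finite.

Sum (13), take expectations and apply Lemma 7:
$$31\hat LX^2\le\delta^0+\frac{2(32\hat LX)^2+2\varsigma^2}{128\hat L}.$$
This rearranges to
$$15\hat L^2X^2\le\hat L\delta^0+\varsigma^2/64.\tag{14}$$

The optimality condition of the prox problem gives
$$\nabla f(x^{t+1})-g^t-\gamma^{-1}(x^{t+1}-x^t)\in\partial\Phi(x^{t+1}).$$
This vector has norm at most $\|e^t\|+129\hat L\|x^{t+1}-x^t\|$. By Lemma 7 and (14),
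$$K\,\mathbb E\operatorname{dist}^2(0,\partial\Phi(\hat x))\le(161\hat LX+\varsigma)^2\le2\cdot161^2\hat L^2X^2+2\varsigma^2\le3500\hat L\delta^0+57\varsigma^2.$$
Substituting the value of $\varsigma^2$ completes the proof. ∎

**Proof of Corollary 1.** Take
$$K=\Big\lceil\frac{7000\hat L\delta^0}{\varepsilon^2}\Big\rceil,\qquad b=\max\{1,\lceil\kappa^2\rceil\},\qquad \tau=\max\{1,\lceil\kappa\sqrt m\rceil\},\qquad \rho=\frac\tau{\tau+m}.$$
If $\kappa=\mathcal L/\tilde L$, then (5) holds. Otherwise we are in the finite-sum case with $b=\tau=m$. We then use the whole local data set as the batch, so the differences are exact and (5) holds with $\mathcal L$ replaced by $0$. In both cases, Theorem 8 shows that $\hat x$ is $\varepsilon$-stationary.

Since $\varepsilon^2\le\hat L\delta^0$, we have
$$K=O\Big(\frac{\hat L\delta^0}{\varepsilon^2}\Big),\qquad \frac KW=O\Big(\frac{\tilde L\delta^0}{\sqrt{n_\theta}\,\varepsilon^2}\Big).$$
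The two claims now follow from (6) and from
$$T\le K(2R+R_M)=O\Big(\frac K{\alpha_M}+\frac KW\cdot\frac\lambda{p\alpha_w}\Big),$$
$$\#\mathrm{grad}\le m+\frac KW(\rho m+2\tau)+2Kqb\le m+\frac KW\Big(3\tau+\frac{2b\Lambda}\lambda\Big).\qquad∎$$

**Remark.** For $\lambda=1$, the factor $\Lambda$ in $\#\mathrm{grad}$ can be replaced by $\min\{\Lambda,1/\alpha_w\}$. Thin the sampled sets independently to the marginal $p'=\min\{p,1/(\alpha_wW)\}$. Then (3) holds with $\max\{\theta,1\}$, so the bounds change only by constants. A node computes a buffer only if it is sampled while holding it. This happens at most $Kp'R=O(K/(\alpha_wW))$ times in expectation.

## Appendix G. Lower Bounds

Write $x=(x_1,\dots,x_H)$ with blocks $x_j\in\mathbb R^D$. Let
$$v=D^{-1/2}(1,\dots,1),\qquad \phi(y)=\frac y{\sqrt{1+\|y\|^2}}.$$
Fix a nondecreasing $C^2$ function $\psi$ that equals $0$ on $(-\infty,\frac12]$ and $1$ on $[\frac34,\infty)$. Put $a_0=1$ and $a_j=\langle v,\phi(x_j)\rangle$. For $u\in\mathbb R^D$, define
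$$G_u(x)=\frac1{16}\|x\|^2-\sum_{j=1}^H\psi(a_{j-1})\big(1+\langle u,\phi(x_j)\rangle\big).$$
This function is affine in $u$.

**Lemma 9.** *There is an absolute constant $\ell_0$ such that:*

1. *$G_u$ is $\ell_0\max\{1,\|u\|\}$-smooth, and $G_v(0)-\inf G_v\le2H$.*
2. *If $x_H=0$, then $\|\nabla G_v(x)\|\ge1/128$.*
3. *Suppose $x_j$ has at most $D/4$ nonzero entries and $x_l=0$ for $l>j$. Then $\nabla_{x_j}G_u(x)\in\operatorname{span}\{x_j,u\}$, and $\nabla_{x_l}G_u(x)=0$ for $l>j$.*

**Proof.** (1) Direct differentiation bounds $\phi$ and its first two derivatives by $1$, $1$ and $6$. So each summand has a Hessian of norm $O(1+\|u\|)$. Summands whose indices have the same parity involve disjoint blocks, which gives the smoothness bound. For the gap, note that $G_v(0)=-1$ and $G_v\ge-2H$.

(2) Let $j\ge1$ be the first index with $a_j<3/4$. Then $\psi(a_{j-1})=1$. Write $a=a_j$, $\varphi=\phi(x_j)$ and $s=\sqrt{1+\|x_j\|^2}$. We have
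$$\nabla_{x_j}G_v(x)=\frac s8\varphi-\frac cs(v-a\varphi),$$
where $c=1+\psi'(a)(1+a_{j+1})\ge1$ if $j<H$, and $c=1$ if $j=H$. Since $a^2\le\|\varphi\|^2=1-s^{-2}$ and $a<3/4$,
$$\begin{aligned}\langle\nabla_{x_j}G_v(x),\varphi-v\rangle&=\frac s8\big(1-s^{-2}-a\big)+\frac cs\big(1-a^2-as^{-2}\big)\\&\ge\frac s{32}-\frac1{8s}+\frac1{4s^3}=\frac s{64}+\frac{(s^2-4)^2}{64s^3}\ge\frac1{64}.\end{aligned}$$
The claim follows from $\|\varphi-v\|\le2$.

(3) By Cauchy–Schwarz, $a_l\le1/2$ for all $l\ge j$. So $\psi(a_l)=\psi'(a_l)=0$ for these $l$. It remains to note that the gradient of $y\mapsto\langle u,\phi(y)\rangle$ lies in $\operatorname{span}\{y,u\}$. ∎

**Proof of Theorem 2.** *Compressors.* Put $s_w=\lfloor1/\alpha_w\rfloor$, $s_M=\lfloor1/\alpha_M\rfloor$ and $D=8nms_ws_M$. The compressor $\mathcal C_w$ splits the coordinates into consecutive cells of size $s_w$ and keeps one entry of largest magnitude in each cell. Define $\mathcal C_M$ in the same way with $s_M$. Both satisfy (2).

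*Functions.* For a scale $\ell>0$ chosen below, put
$$h=\frac{256\varepsilon}\ell,\qquad H=\Big\lfloor\frac{\ell\delta^0}{2^{17}\varepsilon^2}\Big\rfloor.$$
We take $\varepsilon$ small enough that $H\ge4$. The components are $f_{il}(x)=\ell h^2G_{u_{il}}(x/h)$, where the vectors $u_{il}$ average to $v$. Thus $f(x)=\ell h^2G_v(x/h)$. By Lemma 9, $f$ is $\ell_0\ell$-smooth, its initial gap is at most $\delta^0$, and $\|\nabla f(x)\|\ge2\varepsilon$ whenever $x_H=0$.

*Progress.* Give all parties the first block, which contains the supports of all gradients at $0$. List the gradient evaluations and the messages in an order consistent with the execution. Call a block *open* once some node knows more than $D/4$ of its coordinates.

By Lemma 9(3) and induction, nobody knows a coordinate beyond block $j$ up to and including the event that opens block $j$. During that time, an evaluation of $\nabla f_{il}$ can reveal in block $j$ only the support of $u_{il}$.

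By Markov's inequality, $\|\nabla f(\hat x)\|<2\varepsilon$ with probability at least $3/4$. On this event $\hat x_H\ne0$, so blocks $2,\dots,H-1$ have opened one after another. Suppose that each of these openings requires at least $C$ operations of some kind after the previous opening. Then the expected number of such operations is at least
$$\tfrac34(H-2)\,C=\Omega\big(C\ell\delta^0/\varepsilon^2\big).\tag{15}$$
We apply (15) to three instances. Below, $v_I$ agrees with $v$ on $I$ and is zero elsewhere.

*Uplink.* Split $[D]$ into $n$ equal intervals $I_i$. Take $u_{il}=n\,v_{I_i}$, which has norm $\sqrt n$, and $\ell=\tilde L/(\ell_0\sqrt n)$. Each $f_i$ is $\tilde L$-smooth, $f$ is $L$-smooth, and the minibatch variance is zero.

Up to and including the opening of block $j$, every coordinate of that block known to node $i$ lies in $I_i$ or is known to the master. So one uplink message teaches the master at most $D/(ns_w)$ coordinates of the block. When the block opens, the master knows more than $D/4-D/n\ge D/8$ of them. Each opening therefore takes at least $ns_w/8$ messages. The expected number of uplink messages is at most $pnT$, so (15) gives
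$$T=\Omega\Big(\frac{\tilde L\delta^0}{p\alpha_w\sqrt n\,\varepsilon^2}\Big).$$

In the same instance, one evaluation adds at most $D/n$ coordinates of the block to those known by anyone. Each opening takes at least $n/4$ evaluations, and (15) gives $\#\mathrm{grad}=\Omega(\tilde L\delta^0/(\sqrt n\,\varepsilon^2))$.

*Downlink.* Split $[D]$ into eight equal intervals $I_c$, and the nodes into eight groups of sizes $n_c\ge\lfloor n/8\rfloor\ge n/16$. For node $i$ in group $c$, take $u_{il}=(n/n_c)\,v_{I_c}$, which has norm at most $6$. With $\ell=L/(6\ell_0)$, every $f_i$ is $L$-smooth, and the minibatch variance is zero.

Up to and including the opening of a block, a node learns at most $D/8$ of its coordinates from its own gradients. It learns at most $D/s_M$ per round from the master. Each opening therefore takes at least $s_M/8$ broadcasts, and (15) gives
$$T=\Omega\Big(\frac{L\delta^0}{\alpha_M\varepsilon^2}\Big).$$

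*Samples.* Let $\kappa>0$, and split $[D]$ into $nm$ equal intervals $I_{il}$. Take $u_{il}=nm\,v_{I_{il}}$ and $\ell=\kappa\tilde L/(\ell_0\sqrt{nm})$. Then
$$\|u_{il}\|=\sqrt{nm},\qquad \Big\|\frac1m\sum_lu_{il}\Big\|=\sqrt n.$$
So $f_{il}$ has smoothness constant at most $\kappa\tilde L\le\mathcal L$, and $f_i$ at most $\kappa\tilde L/\sqrt m\le\tilde L$. The function $f$ has constant at most $\tilde L/\sqrt n\le L$. Assumption 3 holds for uniform sampling with replacement.

One evaluation adds at most $D/(nm)$ coordinates of the current block, so each opening takes at least $nm/4$ evaluations. Dividing (15) by $n$ gives
$$\#\mathrm{grad}=\Omega\Big(\frac{\kappa\sqrt m\,\tilde L\delta^0}{\sqrt n\,\varepsilon^2}\Big).$$

Taking the larger of the two bounds for each cost proves the theorem. ∎
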